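# Bandit Superprocesses and the Limits of the Index Rule

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Whittle showed that the Gittins index rule is optimal for a superprocess if the best procedure for each project does not depend on the retirement reward $M$. We drop this condition, for finite projects with non-negative rewards, and allow procedures to be chosen in the light of all project states. Always engaging a project of greatest index is then compatible with a reward of at least $F\exp(M/F-1)\ge F/e$, where $F$ is the maximal reward and $M\ge0$. As a bound uniform in the discount factor and the number of projects, this cannot be improved by any ranking of project states fixed before the initial state and $M$ are given. The ranking may be randomized, designed for the given projects, and used only to form a short-list. We also give a weaker condition than Whittle's for his product formula to hold for any number of copies of a project. For almost all rewards this condition is necessary.

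*Keywords:* BANDIT SUPERPROCESSES; GITTINS INDEX; WRITE-OFF POLICIES; WHITTLE INTEGRAL; PRIORITY RULES

## 1. INTRODUCTION

The attraction of the index theorem (Gittins, 1979) is that one list settles every question of priority. The states of all projects are ranked once, and from any initial position it is optimal to work on the project whose state stands highest.

In a *superprocess* (Nash, 1973) there is a second decision. Having selected one of $N$ projects, one must select a procedure by which to operate it. The procedure determines the reward and the transition law of that project, and the other projects stand still. Rewards are discounted by a factor $\beta$, and one may retire at any time for a reward $M$.

Whittle (1980, Theorem 2) showed that the index rule remains optimal if, for each project taken alone, one procedure in each state is best for every $M$ at which it pays to continue. He also showed that the maximal reward $F$ is then given by a product formula in the one-project rewards. Glazebrook (1982) showed the condition to be essentially necessary if an index is to select both project and procedure.

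Later work has mostly sought bounds and other policies. Brown and Smith (2013) proved that the product formula is always an upper bound; see also Hadfield-Menell and Russell (2015). For undiscounted selection problems, Scully and Doval (2024) and Chawla, Christou, Harlev and Scully (2024) verified approximate forms of Whittle's condition for particular kinds of project. For general projects in that setting, Bowers, Lindgren and Waggoner (2025) and Chawla, Christou and Dang (2025) obtained the fractions $1/2$ and $1-1/e$ of the optimum. Their policies are constructed for a given initial position, and do not supply a single list.

This leaves the question of how much a single list can achieve. Suppose that the list selects the project, but that procedures are chosen as well as possible, with full knowledge of all projects. Any loss is then due to the list alone. I know of no earlier determination of this loss, and in this paper I find its worst value for finite projects with non-negative rewards.

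In Section 3 it is shown that ranking by the Gittins index always permits a reward of $F\exp(M/F-1)$, and so a fraction $1/e$ of the optimum. The proof uses Whittle's "write-off" policies, whose definition leaves the order of work free. In Section 4 we construct a superprocess on which no ranking does appreciably better from all initial positions. The Gittins index is thus best possible in the worst case, although no longer optimal.

In Section 5 we return to Whittle's question of when the product formula holds. It does so, and the index selects projects without loss, under a condition weaker than his. Apart from degenerate cases this condition cannot be weakened further.

## 2. PRELIMINARIES

Each project has finitely many states and procedures. Procedure $u$, applied to project $i$ in state $x_i$, yields $R_i(x_i,u)\ge0$. We take $0<\beta<1$ and $M\ge0$. The case $M=0$ is equivalent to that in which there is no retirement.

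Write $x=(x_1,\dots,x_N)$ and
$$L_{iu}\theta(x)=R_i(x_i,u)+\beta E[\theta(x')\mid x,i,u],$$
where $x'$ is the next state. The maximal expected reward $F(x,M)$, and its analogue $\phi_i(x_i,m)$ for project $i$ alone with any real retirement reward $m$, are the unique solutions of
$$F=\max\Big(M,\max_{i,u}L_{iu}F\Big),\qquad \phi_i=\max\Big(m,\max_uL_{iu}\phi_i\Big).\tag{1}$$

A stationary one-project policy has reward $V_i+mp_i$. Here $V_i$ is the expected discounted reward before the retirement time $\tau_i$, and $p_i=E(\beta^{\tau_i})$, with $\beta^\infty=0$. Thus $\phi_i$ is convex and piecewise linear in $m$. It is constant for $m\le0$ and equal to $m$ for large $m$. The *Gittins index* $M_i(x_i)$ is the least $m$ for which $\phi_i(x_i,m)=m$.

Call $u$ *$m$-optimal* at $x_i$ if $L_{iu}\phi_i(x_i,m)=\phi_i(x_i,m)$. Such a procedure exists if and only if $m\le M_i(x_i)$. Existence follows from (1) and continuity, and non-existence from the fact that $L_{iu}\phi_i$ has slope at most $\beta$ in $m$. *Whittle's condition* holds at $x_i$ if one procedure is $m$-optimal there for all $m\le M_i(x_i)$.

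A *ranking* $\nu$ assigns distinct numbers $\nu_i(x_i)$ to the pairs $(i,x_i)$. It is thus an arbitrary index together with a fixed order for breaking ties. It is a *Gittins ranking* if a pair of greater Gittins index always has the greater rank.

A policy *obeys* $\nu$ if, until it retires, it always engages the project of greatest current rank. Its procedures and its time of retirement may depend on the whole history. Let $F_\nu(x,M)$ be the maximal reward among such policies. More generally, let $F_{\nu,r}(x,M)$ be the maximal reward when any of the $r$ projects of greatest current rank may be engaged.

We shall need the following standard bound, which is of the Lagrangian type used by Whittle (1988).

*Lemma 1.* For $m\ge M$,
$$F(x,M)\le W(x,m):=m+\sum_i\{\phi_i(x_i,m)-m\}.\tag{2}$$

*Proof.* We have $W\ge M$, and $L_{iu}W=L_{iu}\phi_i+\beta\sum_{j\ne i}(\phi_j-m)\le W$. Iteration of the first equation in (1), started from $W$, therefore decreases to $F$. ∎

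## 3. WRITE-OFF POLICIES, AND WHAT THEY GUARANTEE

By an *$m$-plan* for project $i$ we mean a stationary policy optimal in every state for the one-project problem with retirement reward $m$. It consists of a write-off set $S_i$, with
$$\{x_i:M_i(x_i)<m\}\subseteq S_i\subseteq\{x_i:M_i(x_i)\le m\},$$
and an $m$-optimal procedure at each state outside $S_i$. From the given initial state it satisfies
$$V_i+mp_i=\phi_i(x_i,m).\tag{3}$$

Suppose a plan is given for each project. A *write-off policy* uses the procedures of these plans, never engages a project whose state is in its write-off set, and retires when all projects are written off. The order of work is otherwise arbitrary. Whittle (1980, Lemma 3) observed that the order does not affect the time of retirement. It does affect the reward, but only within limits.

*Lemma 2.* With retirement reward $M$, every write-off policy earns at least
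$$U=\sum_iV_i\prod_{j\ne i}p_j+M\prod_jp_j.\tag{4}$$

*Proof.* Generate in advance the independent paths of the projects under their plans. If $s<\tau_i$, the operation of project $i$ which follows $s$ earlier operations of that project occurs no later than time $s+\sum_{j\ne i}\tau_j$. Rewards are non-negative, so project $i$ contributes at least its one-project discounted reward multiplied by $\prod_{j\ne i}\beta^{\tau_j}$. Retirement occurs at time $\sum_j\tau_j$. Taking expectations and using independence, we obtain (4). ∎

The next lemma combines two devices from optimal stopping. One is the division of a reward into a threshold and an excess, as in Samuel-Cahn (1984). The other is the estimate used by Esfandiari, Hajiaghayi, Lucier and Mitzenmacher (2019, Theorem 1) for the probability that exactly one variable exceeds a threshold.

*Lemma 3.* Let $m\ge0$ and $M=\lambda m$, with $0\le\lambda\le1$. Suppose that numbers $V_i$ and $p_i\in[0,1]$ satisfy (3), and that $\prod_ip_i=e^{\lambda-1}$. Then $U\ge e^{\lambda-1}W(x,m)$.

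*Proof.* Each $p_i$ is positive, and by (3)
$$\frac{V_i}{p_i}=\frac{\phi_i-m}{p_i}+m\Big(\frac1{p_i}-1\Big)\ge\phi_i-m-m\log p_i .$$
Hence
$$U=e^{\lambda-1}\Big(\sum_i\frac{V_i}{p_i}+M\Big)\ge e^{\lambda-1}\{W-m+m(1-\lambda)+M\}=e^{\lambda-1}W.\qquad∎$$

*Theorem 1.* For any superprocess as in Section 2, any Gittins ranking $\nu$, and any $x$ and $M\ge0$ with $F=F(x,M)>0$,
$$F_\nu(x,M)\ge F\exp(M/F-1).\tag{5}$$

*Proof.* Let $G(m)$ be the product over $i$ of the right derivatives of $\phi_i(x_i,m)$ in $m$. It is non-decreasing and right-continuous, zero for $m<0$, and unity for large $m$.

Put $\lambda(m)=M/m$, interpreted as zero if $M=0$. Fix $m$ as the least value not below $M$ for which $G(m)\ge e^{\lambda(m)-1}$, and write $\lambda=\lambda(m)$. Then
$$G(m-)\le e^{\lambda-1}\le G(m).\tag{6}$$
If $m>M$, the first inequality follows from minimality. If $m=M>0$ it holds because $\lambda=1$, and if $m=M=0$ because $G(0-)=0$.

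There are finitely many stationary policies. Each project therefore has an $m$-plan which remains optimal just to the left of $m$, and another which remains optimal just to the right. The left plans write off the states of index less than $m$, and give $\prod p_i=G(m-)$. The right plans write off the states of index at most $m$, and give $\prod p_i=G(m)$.

Pass from the left plans to the right plans as follows. First add the pairs $(i,x_i)$ of index $m$ to the write-off sets, one at a time and in increasing order of rank. Then change the procedures, one project at a time.

At every stage we have a system of $m$-plans in which each written-off pair ranks below every pair not written off. Hence the project of greatest current rank is written off only when all are. At every stage there is thus a write-off policy which obeys $\nu$.

By (6), there are two consecutive stages whose values of $\prod p_i$ have $e^{\lambda-1}$ between them. They differ in the plan of at most one project. Some convex combination of the two pairs $(V_i,p_i)$ for that project gives $\prod p_i=e^{\lambda-1}$, and still satisfies (3). Lemma 3 applies to this combination. Since (4) is affine in the pair $(V_i,p_i)$, one of the two stages itself has $U\ge e^{\lambda-1}W$.

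Lemma 2 now gives $F_\nu\ge e^{\lambda-1}W$. As $W\ge m$, we have $\lambda\ge M/W$. Finally $W\ge F\ge M$ by Lemma 1, and $we^{M/w}$ increases with $w$ for $w\ge M$. This proves (5). ∎

The policy just constructed is simple. Once the plans have been chosen from the initial state, each project follows its own plan without reference to the others.

It may retire while some index exceeds $M$, but this liberty is not needed. Suppose the leading project has index $b>M$. Instead of retiring, operate it once, and then for as long as its index exceeds $b$, using $b$-optimal procedures. This obeys $\nu$. The reward $V$ and expected discount $p$ of the spell satisfy $V+bp=b$, so that $V+Mp\ge M$. Repeating the argument, we see that (5) can be attained while retiring only when no index exceeds $M$, as in Whittle's rule.

## 4. AN EXAMPLE WHICH LIMITS EVERY INDEX

The Gittins index values a state by its most intensive procedure, which may not be the procedure one intends to use. One might therefore expect some other index to improve on (5).

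*Theorem 2.* Let $\epsilon>0$ and $0\le\mu\le1$, and let $r$ be a positive integer. There are a discount factor and a superprocess of $N=Cr$ identical finite projects, with non-negative rewards and with $C$ depending only on $\epsilon$, for which the following holds. For every probability distribution on rankings there are $x$ and $M\ge0$ such that $F=F(x,M)>0$,
$$|M/F-\mu|\le\epsilon\qquad\text{and}\qquad E_\nu F_{\nu,r}(x,M)\le(e^{\mu-1}+\epsilon)F.\tag{7}$$
If $\mu=0$ then $M=0$. The projects offer a choice of procedure in one state only. If only non-random rankings are considered, four states and two procedures suffice.

A project in the example must be developed before it yields. The quicker procedures give a higher rate of return but a smaller total, so the right procedure depends on how many undeveloped projects are available.

If undeveloped projects rank above developed ones, all development must be finished before any yield is taken. Spending a time $t/(1-\beta)$ on development then earns about $te^{-t}\le1/e$ of the optimum, when $M=0$. If they rank below, they can be held up by a stock of projects developed by an inferior procedure. With many procedures there is always one for which a random ranking seldom escapes both difficulties.

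Let $n\ge2$ be a large integer. Take $J=2$ for non-random rankings and $J=n^2$ in general. Put
$$v_j=n^{2j},\qquad a_j=n^{-4j}/r\quad(1\le j\le J),\qquad\alpha=a_J/n,\qquad\beta=1/(1+\alpha),$$
$$B=2n^4/a_J,\qquad N=n^2B.$$
Note that $N/r$ depends only on $n$, and that $\alpha B=2n^3$. All constants implied by $O(\cdot)$ will be absolute.

A project has states $*,0,1,\dots,J$.

* In state $*$ there are procedures $1,\dots,J$, none of which yields a reward. Procedure $j$ moves the project to state $j$ with probability $\alpha/a_j$, and otherwise leaves it at $*$.
* In state $j\ge1$ an operation yields $(1-\beta)nv_j$. It moves the project to $0$ with probability $n\alpha/a_j$, and otherwise leaves it at $j$.
* State $0$ is absorbing and yields nothing.

The expected number of operations in state $j$ is at most $a_j/(n\alpha)$, and $1-\beta=\alpha\beta$. Hence, under any policy and given any history, the expected future reward from one project in state $j$ is at most
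$$v_ja_j,\tag{8}$$
even without discounting. This applies whether or not the project has yet reached that state.

Say that an initial state $x$ has *level $j$* if $n_j=n/a_j$ projects are in state $*$ and the others are in states $0,\dots,j-1$. We call the former the *starters*. At level $j$ we always take $M=\mu v_j$.

*Lemma 4.* At level $j$, the expected reward from operations in states other than $j$ is at most $2v_j/n$ under any policy. Moreover $F(x,M)=v_j\{1+O(1/n)\}$.

*Proof.* States below $j$ yield at most $(1-\beta)v_j/n$ per step, and so at most $v_j/n$ in all. States above $j$ can be reached only by starters, each of which reaches at most one of them. Since $v_la_l$ decreases in $l$, bound (8) shows that these states yield at most $n_jv_{j+1}a_{j+1}=v_j/n$, and nothing if $j=J$.

By (8), a use of procedure $j$ at time $t$ gives rise to expected discounted reward at most
$$(\alpha/a_j)\beta^{t+1}v_ja_j=(1-\beta)\beta^tv_j.$$
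If $T$ is the time of retirement, state $j$ and retirement together thus yield at most $E\{v_j(1-\beta^T)+M\beta^T\}\le v_j$. So $F\le v_j(1+2/n)$.

For the reverse inequality, take the starters in turn, developing each by procedure $j$ and then exhausting it. A phase which ends with probability $\alpha/a$ at each step has expected discount $1/(1+a)$. One starter therefore has expected discount
$$\theta=(1+a_j)^{-1}(1+a_j/n)^{-1}$$
and reward $\theta v_ja_j$. The total is at least
$$\theta v_ja_j\frac{1-\theta^{n_j}}{1-\theta}=v_j\frac{1-\theta^{n_j}}{1+(1+a_j)/n},$$
and $\theta^{n_j}\le(1+n_ja_j)^{-1}=1/(1+n)$. ∎

Now fix a ranking $\nu$. For $1\le l\le J$, let $I_l$ be the set of the $B$ projects for which $\nu_i(l)$ is greatest. Define
$$c_0=-\infty,\qquad c_j=\max_{1\le l\le j}\ \min_{i\in I_l}\nu_i(l).$$
The $c_j$ are non-decreasing, and none is equal to any $\nu_i(*)$. Also $\nu_i(j)<c_j$ for $i\notin I_j$.

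In an initial state of level $j$, call starter $i$

* *low* if $\nu_i(*)<c_{j-1}$;
* *high* if $\nu_i(*)>c_j$ and $i\notin I_j$;
* *exceptional* otherwise.

Call a non-starter an *obstacle* if its initial rank is at least $c_{j-1}$. Let $D$ be the number of exceptional starters and $Q$ the number of obstacles.

*Lemma 5.* At level $j$,
$$F_{\nu,r}(x,M)/v_j\le e^{\mu-1}+a_jD+n\beta^{Q-r}+O(1/n).\tag{9}$$

*Proof.* By Lemma 4 we need count only the rewards from state $j$ and from retirement. The exceptional starters yield at most $v_ja_jD$, by (8).

No low starter can be engaged for the first time while $r$ obstacles remain untouched. None is therefore engaged before time $Q-r$, and together they yield at most $nv_j\beta^{Q-r}$ in state $j$.

Let $H(t)$ be the number of high starters which have reached state $j$ by time $t$. Let $\sigma$ be the first time at which either the policy retires or fewer than $r$ high starters remain at $*$. Every high starter at $*$ outranks every high starter at $j$, so none of the latter is engaged before $\sigma$. Fewer than $r$ further high starters can reach $j$ after $\sigma$. By (8), the high starters and retirement together yield at most
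$$v_jE\big[\beta^\sigma\{a_jH(\sigma)+ra_j+\mu\}\big],\tag{10}$$
the integrand being zero if $\sigma=\infty$.

At each step $H$ increases by one with conditional probability at most $\alpha/a_j$, and is otherwise unchanged. Since $\beta(1+\alpha)=1$, the process $\beta^t(1+a_j)^{H(t)}$ is a non-negative supermartingale, starting at unity.

Put $y=H\log(1+a_j)$. From $a_j\le(1+a_j)\log(1+a_j)$ and $y+\mu\le e^{y+\mu-1}$ we obtain
$$a_jH+\mu\le(1+a_j)(y+\mu)\le(1+a_j)e^{\mu-1}(1+a_j)^H.$$
By optional stopping, (10) is at most $v_j\{(1+a_j)e^{\mu-1}+ra_j\}$. As $a_j\le ra_j\le n^{-4}$, this proves (9). ∎

*Proof of Theorem 2.* Consider first a non-random ranking, with $J=2$. There are $N-B\ge n_1+n_2$ projects outside $I_1$.

If $n_1$ of them have $\nu_i(*)>c_1$, make these the starters at level 1, and put all other projects in state $0$. Every starter is then high. Otherwise $n_2$ of them have $\nu_i(*)<c_1$. Make these the starters at level 2, and put all other projects in state $1$. Every starter is then low.

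In both cases $D=0$ and $Q\ge B$, so that
$$\beta^{Q-r}\le\{1+\alpha(B-r)\}^{-1}\le n^{-3}.$$
Lemmas 4 and 5 give (7) when $n$ is large.

For random rankings, with $J=n^2$, we randomize the initial state, in the manner of Yao (1977). Choose $j$ uniformly from $1,\dots,J$, and choose the $n_j$ starters uniformly from the $N$ projects. Give the others independent states uniform on $\{0,\dots,j-1\}$. This law does not involve the ranking. We average (9) over it for a fixed $\nu$.

Let $d_j$ be the number of projects with $c_{j-1}<\nu_i(*)<c_j$. These intervals are disjoint, so $\sum_jd_j\le N$. An exceptional starter at level $j$ is either one of these $d_j$ projects or a member of $I_j$. Hence
$$E(a_jD)\le\frac1J\sum_{j=1}^J a_jn_j\frac{d_j+B}{N}\le\frac nJ+\frac{nB}N=\frac2n .$$

If $j\ge2$, there is an $l$ with $1\le l<j$ such that $\nu_i(l)\ge c_{j-1}$ for all $i\in I_l$. At least $B-n_j\ge B/2$ members of $I_l$ are not starters. Each is independently put in state $l$, and so made an obstacle, with probability at least $n^{-2}$. Since $1-\beta\ge\alpha/2$,
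$$E(\beta^Q\mid j)\le\{1-(1-\beta)n^{-2}\}^{B/2}\le e^{-n/2}.$$
The same bound holds for $j=1$, when every non-starter is an obstacle. Also $\beta^{-r}\le e^{\alpha r}\le2$.

The mean of $F_{\nu,r}(x,\mu v_j)/v_j$ over $(j,x)$ is thus at most $e^{\mu-1}+O(1/n)$ for every $\nu$. Average over $\nu$, and select a pair $(j,x)$ which does not exceed the mean. Lemma 4 then gives (7) when $n$ is large. ∎

Taking $\mu=0$ and $r=1$, and using Theorem 1, we have
$$\inf\ \max_\nu\ \min_{x:\,F(x,0)>0}\ \frac{F_\nu(x,0)}{F(x,0)}=\frac1e,\tag{11}$$
the infimum being over finite superprocesses with non-negative rewards, not all zero.

At the other extreme, $(e^{\mu-1}-\mu)/(1-\mu)\to0$ as $\mu\to1$. No ranking chosen independently of $x$ and $M$ can therefore guarantee a fixed positive fraction of the *gain* $F-M$ over immediate retirement.

The order of choice in (11) matters. The ranking may depend on $N$, on $\beta$, on the project labels and on all rewards and transition laws, but it must serve for every initial state, as the Gittins index does. Theorem 2 makes no claim about rankings designed for one initial state, or revised as the process runs.

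## 5. VALIDITY OF THE PRODUCT FORMULA

We now ask when Whittle's solution is exact. Suppose that the projects are copies of a single one, whose states we denote by $z$, and drop the subscript from $\phi$. Different projects can be accommodated by taking the union of their state spaces.

The right derivative of $\phi(z,m)$ in $m$ is the distribution function of a finite-valued variable $Z(z)\ge0$, and $\phi(z,m)=E\max\{m,Z(z)\}$. This representation is familiar; compare Weber (1992) and Chawla, Christou, Harlev and Scully (2024). The greatest value of $Z(z)$ is the Gittins index, now written $\overline M(z)$. We call its least value the *floor*, $\underline M(z)$. Thus $\phi(z,m)$ is constant for $m\le\underline M(z)$.

Whittle's formula is the assertion $F=\hat F$, where
$$\hat F(x,M)=K-\int_M^K\prod_i\frac{\partial\phi(x_i,m)}{\partial m}\,dm=E\max(M,Z_1,\dots,Z_N).\tag{12}$$
Here $K$ is any sufficiently large constant, and the $Z_i$ are independent with the laws of the $Z(x_i)$.

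Put $Y_i=\max(M,\max_{j\ne i}Z_j)$. Call the action $(i,u)$ *exact* if $u$ is $m$-optimal at $x_i$ for every value $m$ which $Y_i$ takes with positive probability. The following lemma restates Whittle's verification argument in a form which can be used in both directions.

*Lemma 6.* For given $N$ and $M$, we have $F=\hat F$ at all $x$ if and only if an exact action exists whenever $\max_i\overline M(x_i)>M$. Exact actions are then optimal. An exact action always engages a project of greatest index.

*Proof.* We have $\hat F=E\phi(x_i,Y_i)$, and the law of $Y_i$ does not involve $x_i$. Hence
$$\hat F-L_{iu}\hat F=E\{\phi(x_i,Y_i)-L_{iu}\phi(x_i,Y_i)\}\ge0,$$
with equality just when $(i,u)$ is exact. Also $\hat F\ge M$, with equality just when no index exceeds $M$. The first two assertions follow from (1).

The greatest value of $Y_i$ is at least every other project's index, and no procedure is $m$-optimal at $x_i$ for $m>\overline M(x_i)$. This proves the last assertion. ∎

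Consider the following conditions, which involve only the one-project problem.

**(A)** At each state $z$, some procedure $h(z)$ is $m$-optimal for all $m$ in $[\underline M(z),\overline M(z)]$.

**(B)** Whittle's condition holds at each state $z$ for which there is a state $z'$ with
$$\underline M(z')<\underline M(z)<\overline M(z')<\overline M(z).\tag{13}$$

Whittle's condition at all states implies both. Condition (B) is vacuous if the intervals $[\underline M,\overline M]$ are pairwise nested or disjoint. Nesting of this kind appears as a sufficient condition in Doval's (2018) analysis of search with optional inspection, where the floor corresponds to her "backup value".

For the converse we must exclude accidental ties. Call the project *degenerate* if, for some $z$ and $m$, two distinct procedures $u,u'$ are both $m$-optimal at $z$, and either $m=\overline M(z)$ or $u$ remains optimal at $z$ throughout a neighbourhood of $m$.

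*Lemma 7.* For given $\beta$ and transition laws, the reward vectors which make the project degenerate have Lebesgue measure zero.

*Proof.* Fix a state $z$ with at least two procedures, a procedure $u'$ there, and all rewards except $R(z,u')$. Let $\phi^0$ be the one-project reward when $u'$ is deleted at $z$, and put
$$\psi(m)=\phi^0(z,m)-\beta E[\phi^0(z',m)\mid z,u'].$$
This function has finitely many linear pieces, and does not involve $R(z,u')$.

At any $m$ for which some $u\ne u'$ is $m$-optimal at $z$, equation (1) gives $\phi=\phi^0$ in all states. A degeneracy therefore requires $R(z,u')=\psi(m)$. In the first case of the definition, $m$ is the index of $z$ in the reduced project. In the second, $\psi\ge R(z,u')$ near $m$, so that $m$ is a local minimum of $\psi$. Only finitely many values of $R(z,u')$ are thus possible, and Fubini's theorem completes the proof. ∎

*Theorem 3.* If (A) and (B) hold, then $F=\hat F=F_\nu$ for every number of copies, every $x$ and every $M\ge0$. Here $\nu$ is any Gittins ranking which breaks ties in favour of the lower floor. Conversely, if the project is not degenerate and $F=\hat F$ for two copies, at all $x$ and all $M\ge0$, then (A) and (B) hold.

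*Proof.* Suppose that $u$ is $m$-optimal at $z$ for some $m<\underline M(z)$. On $(-\infty,\underline M(z)]$ the convex function $L_{iu}\phi(z,\cdot)$ is bounded above by the constant $\phi(z,\cdot)$, and it attains this bound at an interior point. So $u$ is optimal on the whole half-line. Let $g(z)$ be such a procedure.

Assume (A) and (B), and suppose that some index exceeds $M$. Let $i$ be the project selected by $\nu$, and put $z=x_i$. Then $Y_i\le\overline M(z)$. If Whittle's condition holds at $z$, it supplies an exact action. If $Y_i\ge\underline M(z)$ with probability one, then $h(z)$ is exact.

In the remaining case, $M$ and the floors of all other projects are less than $\underline M(z)$. By the rule for ties, the indices of all other projects are less than $\overline M(z)$. By (B) they are at most $\underline M(z)$. Hence $Y_i\le\underline M(z)$, and $g(z)$ is exact. Lemma 6 gives the first assertion.

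For the converse, let $h(z)$ be the procedure which is $\overline M(z)$-optimal at $z$. It is unique by non-degeneracy. Take $x=(z,z)$ and any $M$ with $\underline M(z)\le M<\overline M(z)$. Then $Y_i$ takes both the values $M$ and $\overline M(z)$. The exact action supplied by Lemma 6 must use $h(z)$, which is therefore $M$-optimal. This proves (A).

Now suppose (13), and take $x=(z,z')$ and $M=\underline M(z')$. An exact action must engage the first project, with a procedure $u$ optimal at both $\underline M(z')$ and $\overline M(z')$. Optimality at the first value makes $u$ optimal for all $m\le\underline M(z)$. The second value is interior to the interval on which $h(z)$ is optimal, so $u=h(z)$ by non-degeneracy. Whittle's condition thus holds at $z$, which proves (B). ∎

For a non-degenerate project, then, validity of the product formula for two copies implies its validity for any number.

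Conditions (A) and (B) are strictly weaker than Whittle's. Let a live project be either *kept*, yielding $(1-\beta)c$ and remaining live, or *sold*, yielding $1-\beta$ and nothing thereafter. Take $1-\beta<c<1$. For $m\ge0$ the live state has
$$\phi=\max(c,\ 1-\beta+\beta m,\ m),$$
with floor $(c-1+\beta)/\beta$ and index $1$. Below the floor only keeping is optimal, and between floor and index only selling, so Whittle's condition fails.

However, (A) holds, and (B) is vacuous because a sold project has floor and index zero. Formula (12) is therefore exact. For $M<1$ it is optimal to sell all live projects but one, and to keep the last if $M$ is below the floor. The choices of procedure do interact, as Whittle suspected they might, and yet his formula and the index ordering both remain valid.
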